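\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Efficiency bounds for Sobol' and Cram\'er-von Mises indices from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sensitivity indices measure how much the output of a black-box model owes to a given input, and their estimators are judged against the asymptotic efficiency bound. Klein, Lagnoux, Nguyen and Rochet determined this bound for the Sobol', Cram\'er-von Mises and universal indices, under the Pick-Freeze and Given-Data designs. We give a short proof of all their formulas. Earlier arguments track the regression function along a perturbation of the distribution. We remove this step by enclosing the perturbed least-squares risk between two explicit integrals that agree to first order. Once the parameter of the test function is treated as an additional covariate, this one inequality covers every index. The uniform differentiability assumption previously made for universal indices is no longer needed.
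\end{abstract}

\section{Introduction}\label{sec:intro}

A numerical model often has many uncertain inputs, and global sensitivity analysis seeks to rank them by their effect on the output. Write the output as $Y=G(X,W)$, where $X$ is the input under study and $W$, independent of $X$, gathers the others. The Sobol' index \cite{sobol}, the Cram\'er-von Mises index \cite{DSS,GKL} and the universal indices \cite{FKL} are all ratios
\begin{equation}\label{eq:SI}
SI=\frac{\psi-\phi_2}{\phi_1-\phi_2}
\end{equation}
of three parameters, of which only $\psi$ involves $X$. They are estimated either from pairs of outputs that share the same value of $X$ (the \textit{Pick-Freeze} design) or from a sample of $(X,Y)$ (the \textit{Given-Data} design). In both cases, the asymptotic variance of a regular estimator is at least the variance of the \textit{efficient influence function} \cite[Chapter 25]{vdV}.

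\medskip

For the Sobol' index, this function goes back to \cite{janon} under the first design and to \cite{DS} under the second. The main result of Klein, Lagnoux, Nguyen and Rochet \cite{KLNR} gives the efficient influence functions of $\psi$, $\phi_1$ and $\phi_2$ for all the above indices and both designs. It is spread over their Propositions 4.1--4.4 and 5.1--5.4 and their Sections 4.5 and 5.5, and it is the result that we prove again here.

\medskip

The difficulty is that the regression function $m(x)=\E[Y|X=x]$ turns into another function $m_t$ when the distribution is perturbed. In \cite{KLNR}, an identity for the increment of $\psi$ is combined with an $L^2$ estimate of $m_t-m$. This is repeated for conditional distribution functions, and a separate result on integrated parameters, which needs a uniform remainder, completes the proof. The shortest derivation we know for the Sobol' index is that of Dette and Han \cite[Section 2.4]{DH}, who follow \cite{DS}. They compute $m_t$ by Bayes' formula, expand its square and bound the remainder. One can also compose differentiable operators, among them the conditional mean \cite{luedtke}, or use an envelope argument \cite{newey,WGSC}. The latter is closest in spirit to our proof, but the efficiency statement in \cite[Theorem 1]{WGSC} takes $\|m_t-m\|=O(t)$ as an assumption.

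\medskip

Our proof needs neither a formula for $m_t$ nor an estimate of $m_t-m$. Let $e=Y-m(X)$ be the unperturbed residual, and let $R_w$ be the least-squares risk after the distribution has been multiplied by a density $w$. Then
\begin{equation}\label{eq:intro}
\E\big[(2-1/w)\,e^2\big]\;\leq\; R_w\;\leq\;\E\big[w\,e^2\big].
\end{equation}
The upper bound says that $m$ is a candidate predictor, and the lower bound says that a square is non-negative. The two weights differ by $(w-1)^2/w$, which is of second order, so the derivative of the risk can be read off. Moreover, \eqref{eq:intro} holds for any conditioning variable. The integration variable in a Cram\'er-von Mises or universal index can therefore be added to the covariates, and no differentiation under the integral sign is needed.

Inequalities of this form are classical in the theory of conductivity. They underlie the arithmetic and harmonic mean bounds for composites \cite{milton}, and \eqref{eq:intro} is the regression analogue of the energy inequalities of \cite{KSS,ikehata}. Our contribution is to apply them to the present problem.

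\medskip

Section \ref{sec:indices} puts the indices in a common form. Section \ref{sec:eff} fixes the vocabulary of efficiency and proves the two tools. The efficient influence functions follow in Sections \ref{sec:PF} (Pick-Freeze) and \ref{sec:GD} (Given-Data). Section \ref{sec:compl}, on which the main proof does not depend, treats more general submodels than those used in \cite{KLNR} and points to estimators that attain the bounds.

\section{Sensitivity indices and designs of experiments}\label{sec:indices}

The input $X$ takes its values in $\R^d$, and $P_Y$ denotes the distribution of $Y$.

\paragraph{Sobol' indices}
For a real output, take $\psi=\E[m(X)^2]$, $\phi_1=\E[Y^2]$ and $\phi_2=\E[Y]^2$ in \eqref{eq:SI}.

\paragraph{Cram\'er-von Mises indices}
For $Y\in\R^k$, let $F_Y(z)=\P(Y\leq z)$ and $p(z|x)=\P(Y\leq z\,|\,X=x)$, with the coordinatewise order. Given a probability measure $Q$ on $\R^k$, the generalized index corresponds to
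\[
\psi=\int\E[p(z|X)^2]\,dQ(z),\qquad \phi_1=\int F_Y\,dQ,\qquad \phi_2=\int F_Y^2\,dQ .
\]
The original index is the case $Q=P_Y$.

\paragraph{Universal sensitivity indices}
Let $Y$ take its values in a measurable space $\mathcal Y$, let $(\mathcal Z,Q)$ be a probability space, and let $(z,y)\mapsto T_z(y)$ be a measurable real function on $\mathcal Z\times\mathcal Y$. With $q(z|x)=\E[T_z(Y)|X=x]$ and $q(z)=\E[T_z(Y)]$, set
\[
\psi=\int\E[q(z|X)^2]\,dQ(z),\qquad \phi_1=\int\E[T_z(Y)^2]\,dQ(z),\qquad \phi_2=\int q(z)^2\,dQ(z).
\]
We assume throughout that $\phi_1<\infty$, without which the index is not defined. The choices $T_z(y)=y$ and $T_z(y)=\ind_{\{y\leq z\}}$ give back the two previous families, so it is enough to treat this one.

Let $Z\sim Q$ be independent of all other variables. Then
\begin{equation}\label{eq:lift}
\psi=\E\big[\E[T_Z(Y)|X,Z]^2\big],\qquad \phi_1=\E\big[T_Z(Y)^2\big],\qquad \phi_2=\E\big[\E[T_Z(Y)|Z]^2\big].
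\end{equation}
Indeed, write $\E[T_Z(Y)|X,Z]=f(X,Z)$ and test this equality against $\ind_C(X)\ind_D(Z)$, with $C$ in a countable algebra generating the Borel sets. Fubini's theorem gives $f(X,z)=\E[T_z(Y)|X]$ for $Q$-almost every $z$, and we take $f(x,z)$ as our version of $q(z|x)$. Likewise, $\E[T_Z(Y)|Z]=q(Z)$.

\paragraph{Statistical models}
We use the models of \cite{KLNR}. The data are i.i.d.\ copies of a variable $V$ with distribution $P$.
\begin{itemize}
\item In the Pick-Freeze setting, $V=(Y,Y')$, where $Y'=G(X,W')$ and $W'$ is an independent copy of $W$. Conditional independence gives $\psi=\E[T_Z(Y)T_Z(Y')]$. This formula defines $\psi$ on the whole model, which consists of the exchangeable distributions on $\mathcal Y^2$.
\item In the Given-Data setting, $V=(X,Y)$ and $P$ is unrestricted.
\end{itemize}
There are three regimes for the measure $Q$. It may be \textit{known}. It may be \textit{unknown} and unrestricted, in which case one observes $(V,Z)\sim P\otimes Q$. Finally, when $\mathcal Z=\mathcal Y$, it may be \textit{equal to $P_Y$}. We write $\theta=\theta(P,Q)$ for any of $\psi$, $\phi_1$ and $\phi_2$.

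\section{Preliminaries on asymptotic efficiency}\label{sec:eff}

As in \cite{KLNR}, parameters are differentiated along the submodels
\begin{equation}\label{eq:path}
P_t=(1+tg)P,\qquad Q_t=(1+th)Q,\qquad 0\leq t\leq 1/(4M).
\end{equation}
Here $g$ and $h$ are centered and bounded in absolute value by $M$, and $g$ is symmetric in the Pick-Freeze setting. If $Q$ is known, then $h=0$. If $Q$ is unknown, then $h$ is arbitrary. If $Q=P_Y$, then $h(z)=\E[g(V)|Y=z]$, so that $Q_t$ is the distribution of $Y$ under $P_t$. The score of the observation is $s=g(V)+h(Z)$ when $Q$ is unknown, and $s=g(V)$ otherwise.

The tangent set $\dot{\mathcal P}$ is the $L^2$ closure of these scores. It consists of the centered square-integrable variables of the same form $g(V)$ or $g(V)+h(Z)$, with $g$ symmetric in the Pick-Freeze setting. The \textit{efficient influence function} of $\theta$ is the element $\widetilde\theta$ of $\dot{\mathcal P}$, necessarily unique, such that
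\begin{equation}\label{eq:deriv}
\lim_{t\to0^+}\frac{\theta(P_t,Q_t)-\theta(P,Q)}{t}=\E[\widetilde\theta\,s]
\end{equation}
along all these submodels. The efficiency bound is $\E[\widetilde\theta^{\,2}]$. When $\phi_1>\phi_2$, the quotient rule gives
\[
\widetilde{SI}=\frac{\widetilde\psi-SI\,\widetilde\phi_1-(1-SI)\,\widetilde\phi_2}{\phi_1-\phi_2},
\]
so the three parameters can be studied separately. The following lemma is the only estimate on conditional expectations that we need.

\begin{lem}\label{lem:key}
Let $\mu$ and $\nu=w\mu$ be probability measures, with $w$ and $1/w$ bounded. Let $U\in L^2(\mu)$, and let $m$ and $m_w$ be the conditional expectations of $U$ given a $\sigma$-algebra $\mathcal G$, under $\mu$ and $\nu$ respectively. Then
\begin{equation}\label{eq:key}
0\;\leq\;\int m_w^2\,d\nu-\int(2U-m)\,m\,d\nu\;\leq\;\int\frac{(w-1)^2}{w}\,(U-m)^2\,d\mu .
\end{equation}
\end{lem}

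\begin{proof}[Proof of Lemma \ref{lem:key}]
The residuals $e=U-m$ and $e_w=U-m_w$ belong to $L^2(\mu)=L^2(\nu)$ and satisfy
\[
\int(2-1/w)\,e^2\,d\mu\;\leq\;\int w\,e_w^2\,d\mu\;\leq\;\int w\,e^2\,d\mu .
\]
The right inequality holds because $m_w$ is the best $\mathcal G$-measurable approximation of $U$ in $L^2(\nu)$. For the left one, integrate $w e_w^2\geq 2ee_w-e^2/w$, and note that $\int ee_w\,d\mu=\int e^2\,d\mu$ because $e_w-e$ is $\mathcal G$-measurable. By Pythagoras' theorem in $L^2(\nu)$ and the identity $(2U-m)m=U^2-e^2$, the middle term of \eqref{eq:key} equals $\int w(e^2-e_w^2)\,d\mu$. The result follows since $w-2+1/w=(w-1)^2/w$.
\end{proof}

Let $\mu=P\otimes Q$. Along \eqref{eq:path} we have $P_t\otimes Q_t=w_t\mu$, where
\[
w_t(v,z)=(1+tg(v))(1+th(z)).
\]
Call $K\in L^1(\mu)$ a \textit{kernel} of $\theta$ if, along all these submodels,
\begin{equation}\label{eq:kernel}
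\theta(P_t,Q_t)=\int K\,w_t\,d\mu+O(t^2M^2),
\end{equation}
with a constant that does not depend on $t$, $g$, $h$ or $M$. Two rules provide all the kernels we need. In each, the function $U$ of $(v,z)$ and the $\sigma$-algebra $\mathcal G$ do not depend on $(P,Q)$.
\begin{itemize}
\item[(a)] The parameter $\E[U]$, with $U\in L^1(\mu)$, has kernel $U$. There is no remainder.
\item[(b)] The parameter $\E\big[\E[U|\mathcal G]^2\big]$, with $U\in L^2(\mu)$, has kernel $(2U-m)m$, where $m=\E[U|\mathcal G]$ under $\mu$. This is Lemma \ref{lem:key}, since $w_t\geq 1/2$ and $|w_t-1|\leq 3tM$.
\end{itemize}
The efficient influence function is then obtained from the first-order terms of the Hoeffding decomposition \cite{hoeffding} of the kernel.

\begin{prop}\label{prop:kernel}
Let $K$ be a kernel of $\theta$, symmetric in $(y,y')$ in the Pick-Freeze setting. Let
\[
A(v)=\int K(v,z)\,dQ(z),\qquad B(z)=\int K(v,z)\,dP(v),
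\]
and
\begin{equation}\label{eq:EIF}
\widetilde\theta=
\begin{cases}
A(v)-\theta & \text{if $Q$ is known},\\
A(v)+B(z)-2\theta & \text{if $Q$ is unknown},\\
A(y,y')+\frac12\big(B(y)+B(y')\big)-2\theta & \text{if $Q=P_Y$ (Pick-Freeze)},\\
A(x,y)+B(y)-2\theta & \text{if $Q=P_Y$ (Given-Data)}.
\end{cases}
\end{equation}
Then $\widetilde\theta$ satisfies \eqref{eq:deriv}. It is the efficient influence function of $\theta$ as soon as it is square-integrable.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
Taking $t=0$ in \eqref{eq:kernel} gives $\theta=\E[A(V)]=\E[B(Z)]$. Expanding $w_t$ then gives
\begin{equation}\label{eq:expansion}
\theta(P_t,Q_t)-\theta=t\,\big(\E[A(V)g(V)]+\E[B(Z)h(Z)]\big)+O(t^2M^2).
\end{equation}
If $Q$ is known, the second expectation vanishes. If $Q$ is unknown, the coefficient of $t$ equals $\E[(A(V)+B(Z))\,s]$, because $V$ and $Z$ are independent and $g$ and $h$ are centered. If $Q=P_Y$, the second expectation equals $\E[B(Y)g(V)]$, and also $\E[B(Y')g(V)]$ in the Pick-Freeze setting, by symmetry. As $s$ is centered, the coefficient of $t$ is $\E[\widetilde\theta s]$ in every case. Finally, $\widetilde\theta$ is centered and has the form required of an element of $\dot{\mathcal P}$.
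\end{proof}

\begin{rem}\label{rem:L2}
Square-integrability is part of the definition of an influence function, so this proviso cannot be weakened. It holds when $K\in L^2(\mu)$. By the inequalities of Jensen and Cauchy-Schwarz, this is the case for all the kernels below when $\E[T_Z(Y)^4]<\infty$.
\end{rem}

\section{Pick-Freeze setting}\label{sec:PF}

\subsection{Universal sensitivity indices}

\begin{thm}\label{thm:PF}
In the Pick-Freeze setting, in each regime for $Q$ and for each of the three parameters, the function \eqref{eq:EIF} satisfies \eqref{eq:deriv} and is the efficient influence function whenever it is square-integrable, where
\begin{itemize}
\item for $\psi$, \ $\displaystyle A(y,y')=\int T_z(y)T_z(y')\,dQ(z)$ \ and \ $B(z)=\E[T_z(Y)T_z(Y')]$;
\item for $\phi_1$, \ $\displaystyle A(y,y')=\frac12\int\big(T_z(y)^2+T_z(y')^2\big)\,dQ(z)$ \ and \ $B(z)=\E[T_z(Y)^2]$;
\item for $\phi_2$, \ $\displaystyle A(y,y')=\int q(z)\big(T_z(y)+T_z(y')\big)\,dQ(z)-\phi_2$ \ and \ $B(z)=q(z)^2$.
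\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:PF}]
Every distribution in the model is exchangeable. By rule (a), $\psi$ and $\phi_1$ have the kernels $T_z(y)T_z(y')$ and $\frac12(T_z(y)^2+T_z(y')^2)$. By \eqref{eq:lift} and rule (b), applied with $U=\frac12(T_Z(Y)+T_Z(Y'))$ and $\mathcal G=\sigma(Z)$, the parameter $\phi_2$ has the kernel $(T_z(y)+T_z(y')-q(z))\,q(z)$. These kernels are symmetric, and Proposition \ref{prop:kernel} applies.
\end{proof}

\subsection{Sobol' indices}

Take $T_z(y)=y$ and any known $Q$. We obtain the functions of \cite{janon} and \cite[Proposition 4.1]{KLNR}:
\[
\widetilde\psi=yy'-\psi,\qquad \widetilde\phi_1=\tfrac12(y^2+y'^2)-\phi_1,\qquad \widetilde\phi_2=\E[Y](y+y')-2\phi_2 .
\]
They are square-integrable when $\E[(YY')^2]$, $\E[Y^4]$ and $\E[Y^2]$, respectively, are finite. The fourth moment is not mentioned in \cite[Proposition 4.1]{KLNR}. Without it, $\widetilde\phi_1$ still satisfies \eqref{eq:deriv} but does not belong to $L^2(P)$.

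\subsection{Cram\'er-von Mises indices}\label{ssec:PFcvm}

Take $T_z(y)=\ind_{\{y\leq z\}}$. All functions are now bounded, so no assumption is needed. Let $F_{Y,Y'}$ be the distribution function of $(Y,Y')$, let $y\vee y'$ be the coordinatewise maximum, and set
\[
S(y)=\int\ind_{\{y\leq z\}}\,dQ(z),\qquad H(y)=\int\ind_{\{y\leq z\}}F_Y(z)\,dQ(z).
\]
Theorem \ref{thm:PF} reads as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
\theta & A(y,y') & B(z)\\ \hline
\psi & S(y\vee y') & F_{Y,Y'}(z,z)\\
\phi_1 & \frac12\big(S(y)+S(y')\big) & F_Y(z)\\
\phi_2 & H(y)+H(y')-\phi_2 & F_Y(z)^2
\end{array}
\]
The first three lines of \eqref{eq:EIF} are then Propositions 4.2, 4.3 and 4.4 of \cite{KLNR} (see Remark \ref{rem:diff}). For the original index, where $Q=P_Y$, we get for instance
\[
\widetilde\psi(y,y')=S(y\vee y')+\tfrac12\big(F_{Y,Y'}(y,y)+F_{Y,Y'}(y',y')\big)-2\psi .
\]

\section{Given-Data setting}\label{sec:GD}

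\subsection{Universal sensitivity indices}

\begin{thm}\label{thm:GD}
In the Given-Data setting, in each regime for $Q$ and for each of the three parameters, the function \eqref{eq:EIF} satisfies \eqref{eq:deriv} and is the efficient influence function whenever it is square-integrable, where
\begin{itemize}
\item for $\psi$, \ $\displaystyle A(x,y)=\int\big(2T_z(y)-q(z|x)\big)\,q(z|x)\,dQ(z)$ \ and \ $B(z)=\E[q(z|X)^2]$;
\item for $\phi_1$, \ $\displaystyle A(x,y)=\int T_z(y)^2\,dQ(z)$ \ and \ $B(z)=\E[T_z(Y)^2]$;
\item for $\phi_2$, \ $\displaystyle A(x,y)=2\int q(z)T_z(y)\,dQ(z)-\phi_2$ \ and \ $B(z)=q(z)^2$.
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:GD}]
We use \eqref{eq:lift}. By rule (a), $\phi_1$ has the kernel $T_z(y)^2$. Rule (b) with $U=T_Z(Y)$ gives the kernel $(2T_z(y)-q(z|x))\,q(z|x)$ of $\psi$ when $\mathcal G=\sigma(X,Z)$, and the kernel $(2T_z(y)-q(z))\,q(z)$ of $\phi_2$ when $\mathcal G=\sigma(Z)$. Proposition \ref{prop:kernel} applies.
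\end{proof}

\begin{rem}
For $Q$ known or unknown, Theorems \ref{thm:PF} and \ref{thm:GD} give the formulas of \cite[Sections 4.5 and 5.5]{KLNR}. There, the integrands of the three parameters are assumed to have first-order expansions that are uniform in $z$. No such assumption is made here.
\end{rem}

\subsection{Sobol' indices}

Take $T_z(y)=y$ and any known $Q$, and assume $\E[Y^4]<\infty$. By Remark \ref{rem:L2}, we obtain \cite[Proposition 5.1]{KLNR}:
\[
\widetilde\psi=(2y-m(x))\,m(x)-\psi,\qquad \widetilde\phi_1=y^2-\phi_1,\qquad \widetilde\phi_2=2\,\E[Y]\,y-2\phi_2 .
\]

\subsection{Cram\'er-von Mises indices}

Take $T_z(y)=\ind_{\{y\leq z\}}$, with $S$ and $H$ as in Section \ref{ssec:PFcvm}. Again no assumption is needed, and Theorem \ref{thm:GD} reads as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
\theta & A(x,y) & B(z)\\ \hline
\psi & \int\big(2\,\ind_{\{y\leq z\}}-p(z|x)\big)\,p(z|x)\,dQ(z) & \E[p(z|X)^2]\\
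\phi_1 & S(y) & F_Y(z)\\
\phi_2 & 2H(y)-\phi_2 & F_Y(z)^2
\end{array}
\]
The first, second and fourth lines of \eqref{eq:EIF} are then Propositions 5.2, 5.3 and 5.4 of \cite{KLNR}. For the original index,
\[
\widetilde\psi(x,y)=\int\big(2\,\ind_{\{y\leq z\}}-p(z|x)\big)\,p(z|x)\,dP_Y(z)+\E[p(y|X)^2]-2\psi .
\]

\begin{rem}\label{rem:diff}
Our expressions differ from those printed in \cite{KLNR} in two details. First, $S(y)$ is written there as $1-\P(Z<y)$. This is correct for $k=1$ and should be read as $\P(Z\geq y)$ for $k>1$. Second, for $k=1$ and $Q=P_Y$, the table gives $\widetilde\phi_1=1+\P(Y=y)-2\phi_1$. The minus sign before $\P(Y=y)$ in \cite[Proposition 5.4]{KLNR} is a misprint: with it, the function is not centered when $P_Y$ has an atom.
\end{rem}

\section{General submodels and efficient estimators}\label{sec:compl}

\subsection{General submodels}

A submodel $(\Lambda_t)$ for the distribution of the observation is differentiable in quadratic mean with score $s$ if
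\[
\int\Big(\frac{d\Lambda_t^{1/2}-d\Lambda_0^{1/2}}{t}-\frac12\,s\,d\Lambda_0^{1/2}\Big)^2\longrightarrow0\qquad\text{as } t\to0^+ .
\]
Like those of \cite{KLNR}, our computations only involve the submodels \eqref{eq:path}. We check that this causes no loss.

\begin{prop}\label{prop:general}
Let $\widetilde\theta$ be one of the efficient influence functions of Theorems \ref{thm:PF} and \ref{thm:GD}.
\begin{enumerate}
\item The set of all scores of the model is $\dot{\mathcal P}$, and each $s\in\dot{\mathcal P}$, bounded or not, is the score of a submodel along which \eqref{eq:deriv} holds.
\item If $T$ is bounded, as for Cram\'er-von Mises indices, then \eqref{eq:deriv} holds along every submodel that is differentiable in quadratic mean.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Scores are centered and square-integrable, and differentiability in quadratic mean passes to marginals \cite[Lemmas 25.14 and 25.34]{vdV}. A path of product measures thus has the sum of its marginal scores as its score. A path of exchangeable distributions is unchanged by swapping $y$ and $y'$, hence so is its score. Every score therefore lies in $\dot{\mathcal P}$.

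Conversely, let $s\in\dot{\mathcal P}$. Clip its components $g$ and, if $Q$ is unknown, $h$ to $[-t^{-1/4},t^{-1/4}]$, and center them again. This gives scores $s_t\to s$ in $L^2$, with $M=2t^{-1/4}$. Use them at time $t$ in \eqref{eq:path}, for $t$ small. The square root of $d\Lambda_t/d\Lambda_0$ is then $1+ts_t/2+O(t^{3/2})$ uniformly, so the submodel has score $s$. By \eqref{eq:expansion}, the increment of $\theta$ is $t\,\E[\widetilde\theta s_t]+O(t^{3/2})$. This proves item 1.

Suppose now that $|T|\leq c$. The parameter $\phi_1$ and the Pick-Freeze parameter $\psi$ are integrals of fixed bounded functions against $P\otimes Q$. By \eqref{eq:lift}, the difference $\phi_1-\phi_2$ and the Given-Data difference $\phi_1-\psi$ are infima of $\E[(T_Z(Y)-f)^2]$ over the functions $f$ of $Z$, respectively of $(X,Z)$, with $|f|\leq c$. Each parameter is therefore Lipschitz for the total variation distance, as a function of $P\otimes Q$ and hence of the distribution of the observation. Two submodels with the same score are at Hellinger distance $o(t)$, hence at total variation distance $o(t)$. So item 2 follows from item 1.
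\end{proof}

\begin{rem}
Item 2 does not extend to unbounded test functions. For the Sobol' index, mix $P$ with a mass $t^3$ at a point where the outputs equal $t^{-2}$. This submodel has score zero, while $\phi_1\geq1/t$ along it.
\end{rem}

\subsection{Asymptotically efficient estimators}

An estimator of $\theta$ is asymptotically efficient exactly when its error equals the empirical mean of $\widetilde\theta$, up to $o_{\P}(n^{-1/2})$ \cite[Lemma 25.23]{vdV}. The construction of such estimators is a separate question, for which we only give references.

\paragraph{Pick-Freeze setting}
Empirical estimators that use $Y$ and $Y'$ symmetrically attain the bound. See \cite{janon} for the Sobol' index and \cite[Section 6]{KLNR} for the Cram\'er-von Mises indices.

\paragraph{Given-Data setting}
Efficient estimators of the Sobol' index are built under regularity conditions in \cite{DG,KR}, and a truncated version of the index is treated in \cite{DS}. Cross-fitted one-step estimators for the Sobol' and Cram\'er-von Mises indices are developed in \cite{DH}.

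\end{document}
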